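# Pulse and hold: altitude guidance for an ornithopter design model with an unknown increasing lift curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** The path-angle feedback underlying the perching controller of Ruiz and Acosta needs neither the slope of the lift curve nor the trim angle of attack. We ask whether altitude can be controlled with equally little knowledge. We work in their small-angle design model at constant speed, with the pitch acceleration as input.

Time-invariant feedback meets an obstruction. No smooth controller of any order with a rest point for each trim remains exponentially stabilizing as the lift slope tends to zero. If the controller has contracting internal dynamics and is analytic or independent of absolute pitch, then for some trim the largest attracted ball shrinks to a point.

Feedback locked to the wingbeat removes the obstruction. We give one explicit controller, which pulses the pitch for one wingbeat and holds it for two. It makes the trim flight uniformly globally asymptotically stable for every strictly increasing Lipschitz lift curve that admits a trim. The curve may vary periodically with the wingbeat, no averaging is used, and no upper or lower bound on its slope is known to the controller.

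## I. Introduction

A flyer about to land knows little about its own lift. The angle of attack that balances its weight is uncertain, and the response of the lift to that angle fades as stall approaches. It must nevertheless arrive at the height of the perch.

Ruiz and Acosta [1] divide this task between a path-angle controller and an outer guidance law for altitude. The former follows the backstepping designs of [2], [3], whose attraction is that the path-angle equation enters only through a sign condition on the lift. The guidance law is then derived as if the commanded path angle were attained exactly. This leaves a question open: *can the altitude loop be closed without giving up the independence from the lift curve?*

We state the question as four requirements:

- **R1)** one controller, with no known bound on the lift slope or on the available lift;
- **R2)** unknown trim;
- **R3)** uniform global asymptotic stability, which is stronger than convergence;
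- **R4)** flapping retained, without averaging.

The designs in [1]–[3] give their guarantees for the path angle, and [1] treats flapping by averaging. For second-order uncertain plants, global PID regulation is established in [4], and exact gain regions were recently found in [5], [6]. Those regions are computed from known bounds on the plant, so they do not cover **R1**.

Low-gain integral control allows input nonlinearities with no lower slope bound, but for stable plants [7], [8]. Here the plant already contains two integrators, and **R2** adds a third. Saturated linear feedback is known to fail for three integrators [9], [10]. Periodic feedback is known to enlarge the gain margin of linear plants [11], [12], and alternating action with waiting is used against delays in [13]. We borrow both ideas, but know of no earlier controller that meets **R1–R3**, even without flapping.

The contributions, all for the design model of Section II, are the following.

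- **C1.** An obstruction for time-invariant guidance with unknown trim. It excludes exponential stability at small slopes for smooth controllers of every order. It also excludes a slope-independent region of attraction for contracting controllers that are analytic or independent of absolute pitch.
- **C2.** A controller that meets **R1–R4** for all strictly increasing Lipschitz lift curves with a trim. Besides pitch and pitch rate, it measures only the altitude, once per wingbeat.
- **C3.** A local guarantee for averaged lift curves with stall. If the initial path angle is correct, the admissible size of the other initial errors does not shrink as the lift authority tends to zero.

Section II presents the model, Section III the obstruction and Section IV the controller. Section V gives the consequences near stall, and Section VI concludes.

**Notation.** We write $y^\pm:=\max(\pm y,0)$, $\|\cdot\|$ for the supremum norm, and $\operatorname{med}$ for the median of three numbers. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are as in [14]. The constant $C$ may change from line to line.

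## II. Ornithopter dynamics

We take the attitude and guidance error dynamics of [1] under three hypotheses.

- **H1.** The speed $V$, the reference path angle $\gamma_R$ and the wingbeat period $T$ are constant.
- **H2.** The approximation $\cos\gamma\approx\cos\gamma_R$ of [1] is made, also in the kinematics.
- **H3.** The tail assigns the pitch acceleration $u$.

Let $e:=\gamma-\gamma_R$, let $z$ be the altitude error divided by $V\cos\gamma_R$, and measure the pitch $\theta$ from the reference direction. The angle of attack is $\alpha=\theta-e$, and

$$
\Sigma:\qquad \dot z=e,\qquad \dot e=\eta(\theta-e,t),\qquad \dot\theta=q,\qquad \dot q=u. \tag{1}
$$

The *lift curve* $\eta$ is the excess of lift over the normal component of the weight, divided by the momentum. The word "global" always refers to this model.

**Property 1.** The function $\eta(\alpha,t)$ is continuous and $T$-periodic in $t$. It is strictly increasing in $\alpha$ and Lipschitz in $\alpha$ with some constant $K$. The equation $\dot\alpha=-\eta(\alpha,t)$ has a $T$-periodic solution $\alpha_*(t)$.

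If $\eta$ does not depend on time, the last condition says that it has a zero $\alpha_R$. In general, let $\theta_*$ be the mean of $\alpha_*$, and put $e_*:=\theta_*-\alpha_*$ and $z_*(t):=\int_0^te_*$. Then $(z_*,e_*,\theta_*,0)$ is a periodic solution of (1) with $u=0$, and $z_*$ vanishes at every multiple of $T$. We call it the *trim flight*.

**Remark 1.** For time-independent $\eta$ with Property 1, the path angle alone poses no difficulty. Take $u=-k_q(q+ce)$ with $k_q>c>0$. The function

$$
\frac c2e^2+\int_{\alpha_R}^{\alpha}\eta+\frac{(q+ce)^2}{2c}
$$

has derivative $-\eta^2+2\eta(q+ce)-(k_q/c)(q+ce)^2$. This is the argument of [1]–[3], and it gives **R1–R3** for $(e,\theta,q)$.

## III. Limits of time-invariant guidance

In this section $\eta=a(\alpha-\alpha_R)$, where $a>0$ and $\alpha_R$ is known only to lie in an open interval $I$.

**The nominal guidance loop.** Under **H2**, the guidance law of [1] commands the path-angle error $-k_Gz$, with $k_G>0$. Inserting it in the feedback of Remark 1 gives

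$$
u=-k_q\big(q+c(e+k_Gz)\big). \tag{2}
$$

The characteristic polynomial is $s^2(s+a)(s+k_q)+ak_qc(s+k_G)$. By the Routh–Hurwitz test, the loop is asymptotically stable if and only if

$$
k_G<\frac{ak_q(a+k_q-c)}{(a+k_q)^2}. \tag{3}
$$

The right side is smaller than $a$. Hence no inner gains can help once $a\le k_G$.

**Controllers of arbitrary order.** Collect $q$ and all controller states in a vector $\zeta$ with first component $q$. The controller needs a rest point for each possible trim. We assume that these rest points depend smoothly on the trim and measure $\zeta$ from them, so that

$$
\dot\zeta=G(z,e,\theta,\zeta),\qquad G(0,0,\theta,0)=0\quad\text{for }\theta\in I. \tag{4}
$$

The trim is then the equilibrium $(z,e,\theta,\zeta)=(0,0,\alpha_R,0)$.

**Proposition 1.** *Let $G$ in (4) be $C^1$ and let $\alpha_R\in I$. For all sufficiently small $a>0$, the trim is not exponentially stable.*

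*Proof.* The slope enters only one row of the Jacobian, and at $a=0$ the Jacobian is block triangular. Its characteristic polynomial is therefore

$$
s^3\det(s-\partial_\zeta G)+a\,\pi(s),
$$

with $\pi$ independent of $a$. If $\pi(0)=0$, zero is an eigenvalue. Otherwise, write the first term as $s^j(c_0+O(s))$ with $c_0\ne0$ and $j\ge3$. Then $j$ eigenvalues are asymptotic to the $j$th roots of $-a\pi(0)/c_0$. Since $j\geq3$, one of them has positive real part. ∎

**Degenerate nonlinear laws.** Proposition 1 leaves room for slower convergence. For instance, replacing $k_Gz$ by $z^3$ in (2) removes the unstable eigenvalues. To treat such laws, let $G$ be locally Lipschitz. Call it *contracting* if, near some rest point $(0,0,\theta_0,0)$ with $\theta_0\in I$,

$$
\langle\zeta-\zeta',\,G(z,e,\theta,\zeta)-G(z,e,\theta,\zeta')\rangle\le-\lambda|\zeta-\zeta'|^2 \tag{5}
$$

for some inner product and some $\lambda>0$. This holds whenever $G$ is $C^1$ and $\partial_\zeta G$ is Hurwitz at that point.

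Let $\mathcal R(a)$ be the supremum of the radii of the balls about the trim that it attracts. Set $\mathcal R(a):=0$ if the trim is not asymptotically stable.

**Proposition 2.** *Let $G$ in (4) be locally Lipschitz and contracting. Suppose that it is either (i) independent of $\theta$, or (ii) real analytic near $(0,0,\theta_0,0)$. Then there is a trim $\alpha_R\in I$ for which $\mathcal R(a)\to0$ as $a\to0$.*

*Proof.* By (5), for $(z,\theta)$ near $(0,\theta_0)$ the equation $G(z,0,\theta,\zeta)=0$ has a unique small solution $\zeta^*(z,\theta)$. It is Lipschitz, it is analytic in case (ii), and it vanishes at $z=0$. Let $\phi(z,\theta)$ be its first component.

Every zero of $\phi(\cdot,\alpha_R)$ gives a closed-loop equilibrium. If such zeros accumulate at $z=0$ for some trim, then $\mathcal R\equiv0$ for that trim. Otherwise, choose scales as follows.

- In case (i), take $\alpha_R=\theta_0$ and fix any small $\delta>0$. Put $m:=1$, $\epsilon:=(a/\delta)^{1/3}$ and $F(Z):=\phi(\delta Z,\alpha_R)$.
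- In case (ii), write $\phi=z^ng(z,\theta)$ with $n\ge1$ and $g(0,\cdot)\not\equiv0$. Take $\alpha_R$ near $\theta_0$ with $g(0,\alpha_R)\ne0$. Put $\delta:=a^{2/(4n-1)}$, $m:=\delta^n$, $\epsilon:=\delta^{n-1/2}$ and $F(Z):=g(0,\alpha_R)Z^n$.

In both cases $a=\epsilon^3\delta/m$, and both $\epsilon$ and $\epsilon\delta/m$ tend to zero with $a$. Also, $F$ vanishes on $[-1,1]$ only at $0$. In the time $\epsilon t$, the variables

$$
Z:=z/\delta,\qquad E:=e/(\epsilon\delta),\qquad X:=\epsilon(\theta-\alpha_R)/m
$$

satisfy

$$
Z'=E,\qquad E'=X-(\epsilon^2\delta/m)E,\qquad X'=q/m.
$$

Consider the arc of initial states $(\delta Z_0,0,\alpha_R,\zeta^*(\delta Z_0,\alpha_R))$, $0\le Z_0\le1$. We claim that, for small $a$, the trim cannot be asymptotically stable and attract this whole arc. The claim gives $\mathcal R(a)\le C\delta$, which proves the proposition.

Suppose that the claim fails along a sequence $a\to0$. By stability and attraction, $M(Z_0):=\sup_{t\ge0}|(Z,E,X)|$ is continuous. Since $M(0)=0$ and $M(1)\ge1$, some solution has $M=1$, and this supremum is attained.

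Along that solution $|z|\le\delta$ and $|e|\le\epsilon\delta$. In case (ii) we also have $|\theta-\alpha_R|\le\delta^{1/2}$. The deviation $\omega:=\zeta-\zeta^*(z,\theta)$ starts at zero. While it is small, (5) gives

$$
\tfrac{d}{dt}|\omega|\le-\lambda|\omega|+C|e|+CL|q|,\qquad |q|\le C(m+|\omega|),
$$

where $L=0$ in case (i) and $L=\delta$ in case (ii). Hence $|\omega|\le C(\epsilon\delta+Lm)=o(m)$ for all time, and $X'=F(Z)+o(1)$ uniformly.

Move the origin of time to an instant where the supremum is attained, and apply the Arzelà–Ascoli theorem. We obtain a nonzero solution of

$$
Z'=E,\qquad E'=X,\qquad X'=F(Z)
$$

in the closed unit ball. It is defined either on $\mathbb R$, or on a forward half-line at whose initial point $E=X=0$.

If $ZF(Z)$ has one sign, let $Q:=ZX-E^2/2$, so that $Q'=ZF(Z)$. Otherwise $F$ has one sign, and we let $Q:=X$. In either case $Q$ is monotone, and $Q'=0$ only where $Z=0$. By the invariance principle, the solution tends to zero at each infinite end of its interval. Thus $Q$ vanishes at both ends and is constant. This forces $Z\equiv0$, a contradiction. ∎

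**Remark 2.** Proposition 2 does not cover controllers that violate (5), such as those with an internal oscillator or with redundant adaptive parameters.

## IV. Nonlinear control

An integrator that runs on the altitude error keeps running when the wing barely responds. The controller below instead changes its trim estimate by no more than the response it has observed. A small pitch pulse provokes that response.

### A. Guidance law

Choose a gain $\kappa$ and define $\mu$ and $\beta$ by

$$
0<\kappa\le\frac1{48T},\qquad \mu:=3\kappa T\le\frac1{16},\qquad \beta:=\frac\mu2. \tag{6}
$$

Cycle $k$ lasts three wingbeats and starts at $t_k:=3kT$. We write $z_k,e_k,\theta_k,q_k$ for the values at $t_k$. The controller carries a trim estimate $w_k$, with $w_0$ arbitrary.

**Pulse.** At $t_k$, set

$$
\theta_{k+1}:=w_k-\kappa z_k,\qquad h_k:=-\beta\kappa z_k. \tag{7}
$$

During the first half of the first wingbeat, steer $(\theta,q)$ to $(\theta_{k+1}+h_k,0)$. During the second half, steer it to $(\theta_{k+1},0)$. Each move follows the cubic polynomial determined by its end conditions, and $u=\ddot\theta$.

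**Hold.** Keep the pitch constant for two wingbeats. The mean angles of attack over these two beats are obtained from altitude samples:

$$
\alpha_k':=\theta_{k+1}-\frac{z(t_k+2T)-z(t_k+T)}{T},\qquad
\alpha_k'':=\theta_{k+1}-\frac{z(t_k+3T)-z(t_k+2T)}{T}.
$$

**Update.** Set

$$
w_{k+1}:=w_k+\alpha_k''-\operatorname{med}(\alpha_k',\alpha_k'',w_k). \tag{8}
$$

### B. Stability analysis

Assume Property 1. Subtract the trim flight from the state and $\theta_*$ from $w$, and replace $\eta(\alpha,t)$ by $\eta(\alpha_*(t)+\alpha,t)-\eta(\alpha_*(t),t)$. Equations (1), (7) and (8) keep their form, because $z_*$ vanishes at the sampling times. We may therefore assume that $\eta(0,t)=0$ and that the trim is the origin.

The state $\mathbf x_k:=(z_k,e_k,\theta_k,q_k,w_k)$ evolves by a continuous map independent of $k$. Within cycle $k$, all variables are bounded by $C|\mathbf x_k|$. From now on $C$ depends only on $\kappa$, $T$ and a number $\bar K\ge K$. Negating all variables and replacing $\eta$ by $-\eta(-\alpha,t)$ preserves the setting, and we use this symmetry to fix signs.

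For $k\ge1$ we have $q_k=0$, so both moves of the pulse are monotone, and

$$
\theta(t_k+t)=(1-\sigma(t))\,\theta_k+\sigma(t)\,\theta_{k+1}+b(t)\,h_k. \tag{9}
$$

Here $\sigma(t)=3(2t/T)^2-2(2t/T)^3$ on $[0,T/2]$ and $\sigma=1$ afterwards. The bump $b(t)$ equals $\sigma(\min(t,T-t))$ on $[0,T]$ and vanishes afterwards. If $\bar e_k$ denotes the mean of $e$ over cycle $k$, then for $k\geq1$

$$
\theta_{k+1}-\theta_k=w_k-w_{k-1}-\mu\bar e_{k-1},\qquad h_k-h_{k-1}=-\beta\mu\bar e_{k-1}. \tag{10}
$$

**Free motion.** Call a solution $\hat\alpha$ of $\dot{\hat\alpha}=-\eta(\hat\alpha,t)$ *free*. Zero is free, and so is the angle of attack during a hold. At all times,

$$
\tfrac{d}{dt}(\alpha-\hat\alpha)=\dot\theta-a(t)(\alpha-\hat\alpha)\quad\text{with }0\le a(t)\le K.
$$

This yields three facts.

- **F1.** The quantity $(\alpha-\hat\alpha)\exp\int a$ is nondecreasing while $\theta$ is nondecreasing, and nonincreasing while $\theta$ is nonincreasing.
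- **F2.** The distance between two free solutions is nonincreasing. After a time $t$ it is at least $\exp(-Kt)$ times its initial value. In particular, a free solution keeps its sign and moves towards zero.
- **F3.** By periodicity, F2 applies to
$$
\Delta(t):=|\hat\alpha(t+T)-\hat\alpha(t)|=\int_t^{t+T}|\eta(\hat\alpha,\cdot)|.
$$

**Step 1: the estimate never gets worse.** By F2 and symmetry, assume $\alpha_k'\le\alpha_k''\le0$. If $w_k\ge\alpha_k''$, then (8) leaves $w_k$ unchanged. Otherwise,

$$
w_{k+1}=\min(w_k+\alpha_k''-\alpha_k',\ \alpha_k'').
$$

Thus $w_{k+1}$ always lies between $w_k$ and $0$. When the estimate moves, $|\alpha_k''|\le|w_k|$, and F2 gives $|\alpha_k'-\alpha_k''|\le(\exp(KT)-1)|\alpha_k''|$. With $\ell_k:=|w_{k+1}-w_k|$, we conclude that

$$
|w_k|\le|w_0|,\qquad \sum_k\ell_k\le|w_0|,\qquad \sum_k\ell_k^2\le CKw_0^2. \tag{11}
$$

**Step 2: lift that cancels within a cycle.** Let $A_k$ and $B_k$ be the integrals of $\eta^+$ and $\eta^-$ over cycle $k$, and define

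$$
\psi_k:=e_{k+1}-e_k=A_k-B_k,\qquad D_k:=\max(A_k,B_k)=|\psi_k|+\min(A_k,B_k).
$$

Any two values of $e$ in cycle $k$ differ by at most $D_k$. We show that, for $k\ge1$,

$$
D_k\le|\psi_k|+\tfrac12D_{k-1}+\mu(D_{k-1}+D_k)+\ell_{k-1}+3\exp(2KT)\,\ell_k. \tag{12}
$$

The unknown constant $K$ multiplies only the summable sequence $\ell_k$. This is why the controller needs no slope bound.

Shift $t_k$ to $0$ and assume $h_k\ge0$ by symmetry. Let $\hat\alpha_0$ be the free solution that agrees with $\alpha$ at time $0$. It continues the two previous hold beats, on which $\eta$ has one sign. By F3,

$$
\int_0^T|\eta(\hat\alpha_0,\cdot)|\le\tfrac12D_{k-1}. \tag{13}
$$

**Case 1:** $\theta_{k+1}+h_k\le\theta_k$. The pitch is nonincreasing on the whole cycle. If $\alpha(T)\ge0$, then F1 and F2 give $\alpha\ge0$ throughout, so $B_k=0$. Otherwise $\alpha<0$ during the hold and $\alpha\le\hat\alpha_0$ on $[0,T]$. Then $A_k\le D_{k-1}/2$ by (13).

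In the remaining cases, the pitch rises until $T/2$ and is nonincreasing afterwards. Thus $\alpha\ge\hat\alpha_0$ on $[0,T/2]$, and

$$
B_k\le\tfrac12D_{k-1}+B',\qquad B':=\int_{T/2}^{3T}\eta^-.
$$

**Case 2:** $\alpha(T/2)\le0$ or $\alpha(T)\ge0$. In the first event, F1 gives $\alpha\le0$ throughout, so $A_k=0$. In the second, $\alpha\ge0$ from $T/2$ on, so $B'=0$.

**Case 3:** $\alpha(T/2)>0>\alpha(T)$ and $\alpha(T)\ge w_k$. Let $\hat\alpha$ be the free solution that agrees with $\alpha$ on $[T,3T]$, and let $\Delta$ be as in F3. Since $w_k\le\alpha_k'\le\alpha_k''$,

$$
\ell_k=\alpha_k''-\alpha_k'=\frac1T\int_T^{2T}\Delta\ \ge\ \Delta(2T).
$$

By F1, $\alpha\ge\hat\alpha$ on $[T/2,T]$. Hence

$$
B'\le\Delta(0)+\Delta(T)+\Delta(2T)\le3\exp(2KT)\,\ell_k.
$$

**Case 4:** $\alpha(T/2)>0>\alpha(T)$ and $\alpha(T)<w_k$. Let $\tau\in(T/2,T)$ be a zero of $\alpha$. By F1, $\alpha\ge0$ on $[T/2,\tau]$ and $\alpha\le0$ afterwards. Integrating $\dot\alpha=\dot\theta-\eta$ from $\tau$ to $3T$ gives

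$$
B'=\alpha(3T)+\theta(\tau)-\theta_{k+1}\le h_k.
$$

By (7), the inequality $\alpha(T)<w_k$ reads $e(T)>-\kappa z_k$, that is, $\mu e(T)>2h_k$. Also $\bar e_{k-1}\ge e(T)-D_{k-1}-D_k$. Since the first move is upward, (10) gives

$$
0<\theta_{k+1}+h_k-\theta_k\le-h_k+\ell_{k-1}+\mu(D_{k-1}+D_k).
$$

So $B'\le\ell_{k-1}+\mu(D_{k-1}+D_k)$. This completes the proof of (12).

**Step 3: a potential for a whole cycle.** We need a substitute for the integral $\int\eta$ of Remark 1, which is the classical Lur'e–Popov term. For a continuous profile $\vartheta$ on $[0,3T]$, define

$$
\Psi[\vartheta]:=d(3T),\qquad\text{where}\quad \dot d=\eta(\vartheta(t)-d,t),\quad d(0)=0.
$$

Then $\psi_k=\Psi[\vartheta_k]$ for $\vartheta_k(t):=\theta(t_k+t)-e_k$. Clearly $\Psi[0]=0$, and by scalar comparison $\Psi$ preserves the pointwise order. Moreover,

$$
\Psi[\vartheta+r]\le\Psi[\vartheta]+r\qquad\text{for every constant }r\ge0, \tag{14}
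$$

because $d+r$ solves the equation for $\vartheta+r$ with the larger initial value $r$.

Put $p:=1+\beta b$, so that $1\le p\le1+\beta$, and define

$$
P_+[\vartheta]:=\int_0^\infty\Psi[\vartheta-rp]^+dr,\qquad
P_-[\vartheta]:=\int_0^\infty\Psi[\vartheta+rp]^-dr,\qquad P:=P_++P_-.
$$

The integrands vanish for $r\ge\|\vartheta\|$. The functional $P_+$ preserves order, and $P=P_+$ wherever $\Psi\ge0$. Since $\|d\|\le\|\vartheta\|$, we also have

$$
0\le P[\vartheta]\le\|\vartheta\|\,|\Psi[\vartheta]|\le CK\|\vartheta\|^2. \tag{15}
$$

We need two inequalities for $P$. The first expresses the damping supplied by the wing:

$$
P\big[\vartheta-\Psi[\vartheta]\big]\le P[\vartheta]-\frac{\Psi[\vartheta]^2}{2+\mu}. \tag{16}
$$

By symmetry, let $\psi:=\Psi[\vartheta]\ge0$. Then $\Psi[\vartheta-\psi]\ge0$ by (14), so $P=P_+$ at both profiles. With $r_0:=\psi/(1+\beta)$ we have $\vartheta-\psi\le\vartheta-r_0p$. Using (14) again,

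$$
P[\vartheta]-P[\vartheta-\psi]\ge\int_0^{r_0}\Psi[\vartheta-rp]^+dr\ge\int_0^{r_0}\big(\psi-(1+\beta)r\big)\,dr=\frac{\psi^2}{2+\mu}.
$$

The second holds for real $\lambda$ and $\varepsilon\ge0$:

$$
|\vartheta'-\vartheta-\lambda p|\le\varepsilon p
\quad\Longrightarrow\quad
P[\vartheta']-P[\vartheta]\le\lambda\Psi[\vartheta']+\varepsilon|\Psi[\vartheta']|. \tag{17}
$$

By symmetry, let $\Psi[\vartheta']\ge0$. The function $r\mapsto P_+[\vartheta'+rp]$ has the nondecreasing derivative $\Psi[\vartheta'+rp]^+$, so it is convex. Therefore

$$
P[\vartheta]\ge P_+[\vartheta'-(\lambda+\varepsilon)p]\ge P[\vartheta']-(\lambda+\varepsilon)\Psi[\vartheta'],
$$

which is (17).

**Step 4: energy balance.** Define

$$
W_k:=P[\vartheta_k-\psi_k]+\frac\mu2e_{k+1}^2.
$$

For $k\ge2$, equation (9) gives

$$
\vartheta_k-(\vartheta_{k-1}-\psi_{k-1})=(1-\sigma)(\theta_k-\theta_{k-1})+\sigma(\theta_{k+1}-\theta_k)+b\,(h_k-h_{k-1}).
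$$

The means $\bar e_{k-2}$ and $\bar e_{k-1}$ differ from $e_{k-1}$ by at most $D_{k-2}$ and $D_{k-1}$, respectively. By (10), we can apply (17) to $\vartheta'=\vartheta_k$ and $\vartheta=\vartheta_{k-1}-\psi_{k-1}$, with

$$
\lambda=-\mu e_{k-1},\qquad \varepsilon_k=\mu(D_{k-1}+D_{k-2})+\ell_{k-1}+\ell_{k-2}.
$$

Together with (16) and $e_{k+1}^2-e_k^2=2e_k\psi_k+\psi_k^2$, this yields

$$
W_k-W_{k-1}\le-\frac{\psi_k^2}{2+\mu}+\frac\mu2\psi_k^2+\mu\psi_{k-1}\psi_k+\varepsilon_k|\psi_k|. \tag{18}
$$

Fix $n\ge2$, and put

$$
S^2:=\sum_{k=2}^n\psi_k^2,\qquad J:=W_1+D_0^2+D_1^2+\sum_{k\ge0}\ell_k^2.
$$

Apply Minkowski's inequality to (12). Since $\frac12-2\mu\ge\frac38$,

$$
\Big(\sum_{k=0}^nD_k^2\Big)^{1/2}\le\frac83S+C\sqrt J.
$$

Summing (18) and using the Cauchy–Schwarz inequality now gives

$$
W_n+\Big(\frac1{2+\mu}-\frac32\mu-\frac{16}3\mu\Big)S^2\le J+C\sqrt J\,S.
$$

By (6), the coefficient of $S^2$ is at least $\frac{16}{33}-\frac{41}{96}>\frac1{20}$. Hence $W_n+S^2\le CJ$.

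Finally, let $R:=|\mathbf x_0|$. All variables are bounded by $CR$ during the first two cycles. So $D_0,D_1\le CKR$ and $|e_2|\le|e_0|+CKR$. With (11) and (15), we get $J\le C(e_0^2+KR^2)$, and therefore

$$
\sup_{k\ge1}W_k+\sum_{k\ge0}D_k^2\le C(e_0^2+KR^2). \tag{19}
$$

We can now state the main result, in the original coordinates.

**Proposition 3.** *Consider (1) with the controller (6)–(8). For every lift curve with Property 1, the trim flight with $w=\theta_*$ is uniformly globally asymptotically stable. That is, the deviation from it is bounded by a $\mathcal{KL}$ function, depending on $\eta$, of the deviation at the start of any cycle and the time elapsed since. In particular, $z(jT)\to0$ as $j\to\infty$.*

*Suppose in addition that*

$$
|\eta(\alpha_*(t)+y,t)-\eta(\alpha_*(t),t)|\ge a|y|
$$

*for some $a>0$ and all $t$ and $y$. Then the stability is globally exponential. If this bound holds only for small $|y|$, the stability is locally exponential.*

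*Proof.* We continue in the shifted coordinates. By (11) and (19), the quantities $w_k$, $e_k$ and $\bar e_k$ are bounded by $CR$. Equations (7), (9) and (10) then give

$$
\|\vartheta_k-\psi_k+\kappa z_kp\|\le CR\qquad(k\ge1).
$$

If $r:=\kappa|z_k|-CR$ is positive, the profile $\vartheta_k-\psi_k$ lies above $rp$ or below $-rp$. For a constant profile $\pm y$, the angle of attack is free, and its modulus stays at least $y\exp(-3\bar KT)$. Since $p\ge1$, it follows that $W_k\ge N(r)$, where

$$
N(r):=\min_\pm\int_0^r\!\!\int_0^{3T}\big|\eta\big(\pm y\exp(-3\bar KT),t\big)\big|\,dt\,dy.
$$

The function $N$ is of class $\mathcal K_\infty$, and (19) gives

$$
\kappa|z_k|\le CR+N^{-1}\big(C(e_0^2+KR^2)\big). \tag{20}
$$

With (7), this proves stability and boundedness.

To prove convergence, note that $D_k$ is a continuous function of $\mathbf x_k$ and tends to zero by (19). It therefore vanishes on the limit set of $(\mathbf x_k)$, which is forward invariant. On a cycle starting in that set, $\alpha\equiv0$, so $e$ is constant and $\theta\equiv e$. There is then no pulse, which by (7) means that $z=0$ at the start of the cycle. The same holds for the next cycle, so $e=0$. Hence $\theta=q=0$, and (7) gives $w=0$.

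The limit set is thus the origin. For a continuous time-invariant map, stability and global attraction imply a $\mathcal{KL}$ bound. The bound $C|\mathbf x_k|$ extends it to all times.

Under the additional hypothesis, $\int|\alpha|\le2D_k/a$ over cycle $k$. Since $\|\vartheta_k-\alpha(t_k+\cdot)\|\le D_k$, we get $\int|\vartheta_k|\le C_aD_k$, where $C_a$ may also depend on $a$. The functions $1-\sigma$, $\sigma$ and $b$ are linearly independent, so (9) gives

$$
|\theta_k-e_k|+|\theta_{k+1}-e_k|+|z_k|\le C_aD_k\qquad(k\ge1).
$$

Using $3T\bar e_k=z_{k+1}-z_k$ and (7), we obtain $|\mathbf x_k|\le C_a(D_k+D_{k+1})$. Applying (19) from any cycle $j$ yields

$$
\sum_{k\ge j}|\mathbf x_k|^2\le C_a|\mathbf x_j|^2.
$$

As in Datko's classical argument, these tail sums then decay geometrically. In the local case, stability keeps small solutions where the hypothesis holds, and the same argument applies. ∎

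**Remark 3.** The pulse cannot be dropped. With $\beta=0$, trimmed flight at any altitude error $z$ is a steady state, with $w=\theta_*+\kappa z$. The pulse excludes these states, and it vanishes on the trim flight itself.

## V. Results

A real lift curve increases only up to stall. The estimate (20) shows that the controller can operate within that range however weak the wing's response is.

**Proposition 4.** *Let $\eta_0(\alpha)$ be locally Lipschitz, vanish at $\alpha_R$, and be strictly increasing on $[\alpha_R-\delta,\alpha_R+\delta]$. Consider (1) with $\eta=a\eta_0$, $0<a\le1$, and the controller (6)–(8). The trim is asymptotically stable. Moreover, there is $R_0>0$, independent of $a$, such that every solution with $e(0)=0$ and initial deviation at most $R_0$ satisfies $|\alpha-\alpha_R|\le\delta$ for all time and converges to the trim.*

*Proof.* Outside the interval, replace $\eta_0$ by a continuous extension of slope one. The new curve has Property 1 with some constant $\bar K$. For $a\eta_0$ we may take $K=a\bar K$, and then $N=aN_0$ with $N_0$ independent of $a$.

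When $e_0=0$, the factor $a$ cancels in (20). All deviations are therefore bounded by a class $\mathcal K$ function of $R$ that does not depend on $a$. For small $R_0$, the angle of attack stays in the interval, where the two curves agree. Proposition 3 gives the remaining assertions. ∎

The initial states that defeat the controllers of Proposition 2 also have $e(0)=0$. This restriction is therefore not the source of the contrast between the two results.

For comparison, [1] uses $k_G=4\ \mathrm{s}^{-1}$. By (3), the fixed-gain loop (2) then fails at every trim with lift slope $a\le4\ \mathrm{s}^{-1}$. This includes an interval of angles just below any smooth lift maximum. It does not contradict the simulations in [1], which concern short maneuvers with varying speed and adapted gains.

The gain condition (6) is restrictive and has not been optimized. At a wingbeat frequency of 4 Hz it allows only $\kappa\le\frac1{12}\ \mathrm{s}^{-1}$. Proposition 3 thus concerns a sustained approach and gives no accuracy bound for a perch lasting a few seconds. For an averaged lift curve, $T$ is a free design parameter, so any $\kappa>0$ is admissible.

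## VI. Conclusions and future work

In the design model (1), altitude can be stabilized without knowing the trim, the lift slope or the available lift, provided that the lift curve is strictly increasing, Lipschitz and admits a trim. The time-invariant controllers of Proposition 2 cannot do this, even from small initial errors. One pitch pulse every three wingbeats and a scalar trim estimate suffice.

Three problems remain open. The first is a global result under a sign condition alone, which would admit non-monotone lift curves. The second is to replace **H3** by an adaptive tail loop with limited authority. The third is to allow the varying speed and path angle of a complete perching maneuver.

## References

[1] C. Ruiz and J. Á. Acosta, "Perch like a bird: bio-inspired optimal maneuvers and nonlinear control for flapping-wing unmanned aerial vehicles," arXiv:2502.09728, 2025.

[2] O. Härkegård and S. T. Glad, "A backstepping design for flight path angle control," in *Proc. IEEE Conf. Decision and Control*, 2000.

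[3] F. Gavilan, R. Vazquez, and J. Á. Acosta, "Adaptive control for aircraft longitudinal dynamics with thrust saturation," *J. Guidance, Control, and Dynamics*, vol. 38, no. 4, pp. 651–661, 2015.

[4] C. Zhao and L. Guo, "Towards a theoretical foundation of PID control for uncertain nonlinear systems," arXiv:2010.06864, 2020.

[5] C. Zhao, "Exact PID and PI gain regions for uncertain non-affine MIMO systems," arXiv:2609.11130, 2026.

[6] C. Zhao, J. Zhu, and L. Guo, "Necessary and sufficient criteria for global PID regulation of nonlinear uncertain system," arXiv:2610.32703, 2026.

[7] H. Logemann and E. P. Ryan, "Time-varying and adaptive integral control of infinite-dimensional regular linear systems with input nonlinearities," *SIAM J. Control and Optimization*, vol. 38, 2000.

[8] T. Fliegner, H. Logemann, and E. P. Ryan, "Absolute stability and integral control," *Int. J. Control*, vol. 79, no. 4, pp. 311–326, 2006.

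[9] A. T. Fuller, "In-the-large stability of relay and saturating control systems with linear controllers," *Int. J. Control*, vol. 10, 1969.

[10] H. J. Sussmann and Y. Yang, "On the stabilizability of multiple integrators by means of bounded feedback controls," in *Proc. IEEE Conf. Decision and Control*, 1991.

[11] P. P. Khargonekar, K. Poolla, and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Trans. Automatic Control*, vol. 30, 1985.

[12] B. A. Francis and T. T. Georgiou, "Stability theory for linear time-invariant plants with periodic digital controllers," *IEEE Trans. Automatic Control*, vol. 33, 1988.

[13] T. Insperger, "Act-and-wait concept for continuous-time control systems with feedback delay," *IEEE Trans. Control Systems Technology*, vol. 14, 2006.

[14] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.
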